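\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\DeclareMathOperator{\E}{E}
\newcommand{\opt}{\mathrm{opt}}

\begin{document}
\title{A Simple Analysis of Harmonic Algorithm Configurators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Hall, Oliveto and Sudholt gave an upper bound of
$4\alpha H_{\phi-1}(\log\phi+\beta)$ on the expected number of comparisons
that the ParamHS configurator needs to tune a parameter with $\phi$ values on
an $(\alpha,\beta)$-approximately unimodal landscape. In this paper we give a
simpler proof of this bound, with the same constants. We measure progress by
the rank of the current value, that is, the number of values better than it.
One counting inequality and one expectation then suffice, with no phases and
no separate treatment of the region around the optimum. The proof also avoids
two steps of the original argument that fail on some rugged landscapes.

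\keywords{Parameter tuning \and Harmonic mutation \and Runtime analysis.}
\end{abstract}

\section{Introduction}

An algorithm configurator searches for parameter values under which a target
algorithm performs well. Perturbative configurators, such as
ParamILS~\cite{paramils} and ParamRLS~\cite{cutoff}, do so by repeatedly
mutating a good configuration. Their speed depends on the step sizes they use:
short steps cross the parameter space slowly and may not escape local optima,
while uniformly random ones rarely refine a value that is already good.

The harmonic distribution on step sizes serves both purposes. Dietzfelbinger,
Rowe, Wegener and Woelfel showed that it minimises an increasing function on
$\phi$ points in $O(\log^2\phi)$ expected steps, and that no fixed
distribution is asymptotically faster~\cite{blind}. Hall, Oliveto and Sudholt
built it into ParamRLS, calling the result ParamHS~\cite{fast}. Their main
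theorem extends the polylogarithmic bound to \emph{approximately unimodal}
landscapes, which may have many local optima. Its proof, the only one known to
us, uses distance halving, as in Kleinberg's analysis of greedy
routing~\cite{kleinberg}. It tracks both the current and the smallest distance
to the optimum, bounds one in terms of the other, divides the run into halving
phases, and ends with a separate phase near the optimum.

Harmonic steps have also been analysed through their expected progress, by
Aspnes, Diamadi and Shah for routing on a line~\cite{aspnes} and by Doerr,
Doerr and K\"otzing for multi-valued \textsc{OneMax}~\cite{ddk}. In those
settings a point closer to the target is always better. On a rugged landscape,
however, closer values may be rejected and more distant ones accepted.

In this paper we remove this difficulty by following the \emph{rank} of the
current value, which never increases on any landscape. The general tools are
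known. The size of the set of better points is the measure of progress in pure
and hesitant adaptive search~\cite{pas,has}, where harmonic numbers arise as
expected runtimes on finite domains, and in Glasmachers' analysis of evolution
strategies~\cite{glasmachers}. Our last step is the additive drift argument of
He and Yao~\cite{heyao}, which we write out. What we add is that approximate
unimodality bounds the distance by a linear function of the rank, and that
this gives a single drift estimate valid for the whole run.

We first prove the theorem of~\cite{fast}, using no outside result. Then we
check that its constants survive under other conventions for the operator and
its cost. Finally, we compare the two proofs.

\section{Preliminaries}

\paragraph{The Parameter Landscape.}
The parameter takes values in $\{1,\dots,\phi\}$, where $\phi\ge2$. A value $x$
has cost $f(x)$, and $y$ is \emph{better} than $x$ if $f(y)<f(x)$. We assume
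that $f$ has a unique minimiser, denoted by $\opt$. Other values may have equal
costs. We write $H_m=\sum_{j=1}^m 1/j$ and $H=H_{\phi-1}$, and $\log$ denotes
the binary logarithm. Since $(1+1/j)^j\ge2$, we have
$1/j\le\log(j+1)-\log j$, and summing gives $H\le\log\phi$.

\paragraph{The ParamHS Configurator.}
ParamHS~\cite{fast} starts from a uniformly random value. In an iteration with
current value $x$, it draws a step size $d\in\{1,\dots,\phi-1\}$ with
probability $1/(dH)$. The offspring is the best feasible value among $x-d$ and
$x+d$, or $x$ itself if neither is feasible. One call to \texttt{better()} then
keeps the better of $x$ and the offspring. As in the analysis in~\cite{fast},
comparisons are decided by $f$. Ties may be broken in any way.

\section{Performance of ParamHS}
\label{sec:main}

The following property says that, outside a radius $\beta$ around the optimum,
increasing the distance by a factor of more than $\alpha$ increases the cost.

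\begin{definition}[\cite{fast}]
\label{def:approx}
Let $\alpha\ge1$ and $1\le\beta\le\phi$. The landscape $f$ is
\emph{$(\alpha,\beta)$-approximately unimodal} if $f(y)<f(x)$ whenever
$\beta\le|y-\opt|<|x-\opt|/\alpha$.
\end{definition}

The next statement contains Theorem~4 of~\cite{fast}, whose bound is the
right-hand side below.

\begin{theorem}
\label{thm:main}
Let $f$ be an $(\alpha,\beta)$-approximately unimodal landscape on $\phi$
values with a unique optimum. From any initial value, the expected number of
calls to \texttt{better()} that ParamHS makes before sampling the optimum is at
most
\[
  4\alpha H_{\phi-1}(H_{\phi-1}+\beta)
  \;\le\; 4\alpha H_{\phi-1}\log\phi+4\alpha\beta H_{\phi-1}.
\]
\end{theorem}

We also recover the two special cases stated in~\cite{fast}. Here
\emph{unimodal} means strictly decreasing up to $\opt$ and strictly increasing
from there on.

\begin{corollary}
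\label{cor:main}
The expected number of calls is (a) $O(\log^2\phi)$ on unimodal landscapes, and
(b) $O(\phi\log\phi)$ on all landscapes with a unique optimum.
\end{corollary}

\begin{proof}[of Theorem~\ref{thm:main}]
Let the \emph{rank} $r(x)$ be the number of values better than~$x$. A value
$x\ne\opt$ is beaten by $\opt$, and by all values between $\opt$ and $x$ whose
distance to $\opt$ lies in $[\beta,|x-\opt|/\alpha)$. There are at least
$|x-\opt|/\alpha-\beta-1$ of the latter. Hence every value $x$ satisfies
\begin{equation}
\label{eq:rank}
  |x-\opt|\le\alpha\,(r(x)+\beta).
\end{equation}

Consider an iteration that starts at a value $x$ of rank $r\ge1$ and ends at
rank~$r'$, and let $1\le j\le r$. The first $j$ values in a list sorted by cost
have rank below $j$, so by~\eqref{eq:rank} they lie within distance
$L=2\alpha(r+\beta)$ of $x$. A step size reaches at most two of them, so at
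least $j/2$ step sizes $d\le L$ lead to a rank below $j$. Thus
\begin{equation}
\label{eq:step}
  \Pr(r'<j)\ge\frac j2\cdot\frac1{LH}=\frac{j}{4\alpha H(r+\beta)}.
\end{equation}

For each $j\in\{1,\dots,\phi-1\}$, pay the configurator $1/j$ when its rank
falls below~$j$, and pay a further $\beta$ when its rank falls to $0$. The rank
never increases, so the total payment is at most $H+\beta$.
By~\eqref{eq:step}, every iteration that starts at a rank $r\ge1$ earns, in
expectation,
\[
  \sum_{j=1}^{r}\frac{\Pr(r'<j)}{j}+\beta\Pr(r'<1)
  \;\ge\;\frac{r+\beta}{4\alpha H(r+\beta)}
  \;=\;\frac1{4\alpha H}.
\]
Let $T$ be the number of such iterations, each of which makes one call to
\texttt{better()}. Summing over the run gives
$H+\beta\ge\sum_{t\ge1}\Pr(T\ge t)/(4\alpha H)=\E(T)/(4\alpha H)$. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:main}]
Approximate unimodality was used only to obtain~\eqref{eq:rank}. On a unimodal
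landscape $|x-\opt|\le r(x)$, so~\eqref{eq:rank} holds with $\alpha=\beta=1$.
On any landscape it holds with $\alpha=1$ and $\beta=\phi$. \qed
\end{proof}

\section{Robustness of the Bound}

The proof is now complete. The following remarks show that the bound
$4\alpha H(\log\phi+\beta)$ does not rely on our choice of conventions.

\paragraph{A Random Direction.}
Suppose that the operator proposes only one of $x-d$ and $x+d$, chosen by a
fair coin, as in~\cite{ddk}. Each of the $j$ listed values is then proposed
with probability at least $1/(2LH)$. These events are disjoint,
so~\eqref{eq:step} and the theorem hold unchanged.

\paragraph{Two Calls per Iteration.}
Suppose instead that choosing the best of $x-d$ and $x+d$ costs a further call
to \texttt{better()}. By~\eqref{eq:rank}, the $j$ listed values lie in an
interval of length $L$. A step size $d$ that reaches two of them therefore
satisfies $d\le L/2$ and has probability at least $2/(LH)$. It follows that
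$\Pr(r'<j)\ge j/(LH)$, which is twice the bound in~\eqref{eq:step}. This halves
the bound on $\E(T)$ and so covers the extra calls.

\paragraph{The Base of the Logarithm.}
A uniformly random initial value has rank at least $j$ with probability at most
$1-j/\phi$. The expected total payment is then at most
$\beta+\sum_{j=1}^{\phi}(1/j-1/\phi)=\beta+H_\phi-1\le\beta+\ln\phi$. With this
initialisation the bound therefore holds for the natural logarithm as well.

\section{Comparison with the Halving Argument}

The proof in~\cite{fast} considers the distance $d_t$ of the current value from
the optimum and its running minimum $d_t^*$. While $d_t^*\ge2\beta$, it shows
that a value at distance at most $d_t^*/2$ is sampled with probability at least
$1/(4\alpha H)$, and treats this event as halving $d_t^*$. Afterwards it waits
for a direct jump to the optimum, using $d_t\le\alpha d_t^*$.

Both steps need more justification than they are given. Take $\opt=1$, an
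integer $\beta\ge7$ and $\phi>2\beta$. Give the value at distance $i$ the cost
$\phi$ if $0<i<\beta$, and the cost $i$ otherwise. This landscape is
$(1,\beta)$-approximately unimodal. From distance $2\beta$, the only acceptable
values at distance at most $\beta$ are those at distances $\beta$ and $0$. The
probability of halving the distance in one iteration is thus
$3/(2\beta H)<1/(4H)$. Moreover, a run that starts at distance $1$ can move to
any feasible distance $i\ge\beta$, which violates $d_t\le\alpha d_t^*$.

Neither issue arises in Section~\ref{sec:main}. Every step counted
in~\eqref{eq:step} is an improvement by the definition of the rank, and
\eqref{eq:rank} holds for all values, including those near the optimum. For the
same reasons we need no running minimum, no phases and no case distinction at
distance $2\beta$.

\section{Conclusions}

We have derived the performance guarantee for ParamHS, with its original
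constants, from the single fact that values of small rank lie close to the
optimum. The argument applies to every landscape
satisfying~\eqref{eq:rank}. In particular, Definition~\ref{def:approx} is only
needed for pairs of values on the same side of the optimum, so the two sides
may have very different slopes. It would be interesting to know whether a
similar relation between rank and distance gives equally short analyses for
several interacting parameters.

\end{document}
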